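# Near-Tight Hardness of Geometric Average Mass in Tensors of Unbounded Order

Claude

*Autonomous unpublished manuscript*

Does it matter which mean of its side lengths we divide a subtensor's mass by? For the arithmetic mean, the M-ZOOM algorithm of Shin, Hooi and Faloutsos comes within a factor $N$ of the densest subtensor of an $N$-way tensor. Their best intrusion-detection results, however, use the geometric mean, for which they give no approximation ratio. We show that a comparable ratio is out of reach when $N$ is part of the input.

Our first three results start from a recent hardness theorem for graph cuts, which we cite and do not reprove. (1) **Near-tight:** unless P = NP, geometric average mass cannot be approximated in polynomial time within $m^{1-\varepsilon}$ on binary tensors with $m$ nonzero entries and $N\le m^\varepsilon$, although a single entry achieves ratio $m$. (2) **Persistent:** if 3SAT needs time $2^{n^{\Omega(1)}}$, the same holds for polylogarithmic $N$. (3) **General:** every power mean from the harmonic mean up to, but excluding, the arithmetic mean gives a problem that is NP-hard to approximate within any constant. (4) **Parameterized:** by an independent reduction, exact maximization of geometric average mass is W[1]-hard in $N$.

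Additional Key Words and Phrases: Tensor, Dense Subtensor, Geometric Average Mass, Hardness of Approximation

## 1. INTRODUCTION

Suppose that you log many attributes of every connection to a network. The connections of one attack agree on most attributes and vary freely on a few, but you do not know which few. Can you find the attack efficiently?

Shin et al. [2018] treat such tasks as searches for a dense subtensor. Two of their density measures divide the mass of a subtensor by a mean of its side lengths: $\rho_{ari}$ uses the arithmetic mean, and $\rho_{geo}$ uses the geometric mean. The second suits our example, because a few long sides barely move a geometric mean. It is also the measure behind their AUC of 0.98 on network attacks (their Table VII). Yet their approximation guarantee (their Theorem 3) covers only $\rho_{ari}$.

There were reasons to expect the guarantee to extend. For matrices, both measures can be maximized exactly [Charikar 2000]. For every fixed order $N$, maximizing $\rho_{geo}$ reduces to polynomially many weighted instances of $\rho_{ari}$ [Chen et al. 2023; Chen et al. 2026]. The number of instances is exponential in $N$, but we know of no earlier hardness result for $\rho_{geo}$ without size bounds, even for exact optimization.

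We show that the two measures lie at opposite extremes of approximability (Table I). Here $|\mathcal R|$ is the number of tuples. The first three results below have $N$ as part of the input and rely on the cited cut-gap theorem (Fact 1).

- **Near-tight:** Approximating $\rho_{geo}$ within $|\mathcal R|^{1-\varepsilon}$, or within any polynomial in $N$, is NP-hard (Theorem 1).
- **Persistent:** If 3SAT needs time $2^{n^{\Omega(1)}}$, the bound holds for $N=\operatorname{polylog}|\mathcal R|$, and ratio $2^{N^c}$ is impossible for some $c>0$ (Theorem 2).
- **General:** For each power mean with exponent $-1\le p<1$, achieving any constant ratio is NP-hard (Theorem 3).
- **Parameterized:** Exact maximization of $\rho_{geo}$ is W[1]-hard in $N$ (Theorem 4).

Table I: **The choice of mean decides approximability.** Results marked † use Fact 1.

| Measure | Order $N$ | Algorithms | Lower bound proved here |
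|---|---|---|---|
| $\rho_{ari}$ | unbounded | exact by flows; ratio $N$ by M-ZOOM | – |
| $\rho_{geo}$ | unbounded | ratio $\lvert\mathcal R\rvert$ | ratio $\lvert\mathcal R\rvert^{1-\varepsilon}$ is NP-hard† |
| $\rho_p$, $p\in[-1,1)\setminus\{0\}$ | unbounded | ratio $N^{1/\lvert p\rvert}$ | every constant ratio is NP-hard† |
| $\rho_{geo}$ | parameter | exact for each fixed $N$ | exact solution is W[1]-hard |

Section 2 gives definitions and the results we cite. Sections 3 and 4 contain the two main reductions, and Section 5 examines their tightness. Related work and conclusions follow in Sections 6 and 7. The Appendix holds the remaining proofs.

## 2. NOTATIONS AND DEFINITIONS

### 2.1. Definitions and Notations

We follow the notation of Shin et al. [2018] and write $[x]=\{1,\dots,x\}$. A *relation* $\mathcal R$ of order $N$ is an explicit list of distinct tuples. Each tuple has a value in each of $N$ *modes* and a nonnegative rational mass, and some mass is positive. The relation is *binary* if every mass is 1.

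Let $\mathcal R_n$ be the set of values occurring in mode $n$, and let $L=\max_n|\mathcal R_n|$. A *subtensor* $\mathcal B$ is given by nonempty sets $\mathcal B_n\subseteq\mathcal R_n$ and contains the tuples whose values all lie in these sets. Its mass $M_{\mathcal B}$ is the total mass of those tuples, and its volume is $V_{\mathcal B}=\prod_n|\mathcal B_n|$.

### 2.2. Density Measures

**Definition 1** (Power Average Mass). *For real $p\neq0$, let*
$$\rho_p(\mathcal B)=\frac{M_{\mathcal B}}{\big(\frac1N\sum_n|\mathcal B_n|^p\big)^{1/p}},\qquad\text{and let}\qquad\rho_0(\mathcal B)=\frac{M_{\mathcal B}}{V_{\mathcal B}^{1/N}}.$$

Thus $\rho_1=\rho_{ari}$ and $\rho_0=\rho_{geo}$. By the power mean inequality, $\rho_p(\mathcal B)$ is nonincreasing in $p$.

**Example 1** (One Long Side). *Take 10,000 connections that share a source, a destination and a port, but have distinct timestamps. They form a $1\times1\times1\times10{,}000$ subtensor with $\rho_{ari}<4$ and $\rho_{geo}=1{,}000$.*

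Our main reduction makes it hard to choose which sides should be long.

### 2.3. Problem Definition

**Problem 1** (Densest Subtensor for a Fixed $p$). **(1) Given:** *a relation $\mathcal R$,* **(2) Find:** *a subtensor attaining $\mathrm{OPT}_p=\max_{\mathcal B}\rho_p(\mathcal B)$.*

An algorithm has *ratio* $r\ge1$ if it always returns a subtensor of density at least $\mathrm{OPT}_p/r$. All our reductions are deterministic. In a reduction from 3SAT, YES and NO refer to satisfiable and unsatisfiable formulas.

### 2.4. Results We Cite

For an edge-weighted graph, $\operatorname{cut}(U)$ is the weight of the edges with exactly one end in $U$.

**Fact 1** (Cut Gap [OpenAI 2026; Bonnet 2026, Lemma 3]). *There is an absolute constant $\tau_0>0$ with the following property. For each integer $C\geq1$, there are a constant $W$ and a polynomial-time reduction from 3SAT. It outputs a graph with nonnegative rational edge weights of total at most $W$, and a rational probability measure $\mu$ on the vertices, such that:*

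- *YES: some $U$ has $\tau_0\le\mu(U)\le1-\tau_0$ and $\operatorname{cut}(U)\le1$.*
- *NO: every $U$ has $\operatorname{cut}(U)\ge C\mu(U)(1-\mu(U))-1$.*

This is the bounded-weight form of OpenAI's hardness theorem for Uniform Sparsest Cut. We have restated it in our normalization and weakened it by allowing a general $\mu$ and the term $-1$. Rashkovits [2026] records the case of one fixed $C$, with $\tau_0=1/20000$. These sources are recent preprints whose proofs we have not verified, so we mark each result that uses Fact 1. Under the Small Set Expansion Hypothesis, the same gap also follows by rescaling from [Raghavendra et al. 2012, Theorem 3.5].

**Fact 2** (Strong Dispersers [Zuckerman 2007]). *For each $\delta>0$ there is a constant $c$ such that the following holds for every fixed $s\in(0,1/2)$ and all large $b$. There is a polynomial-time computable map $F:\{0,1\}^b\times[D]\to\{0,\dots,2^\ell-1\}$, with $D\le cb/\log_2(1/s)$ and $\ell=\Omega(b)$, such that every set $X$ of at least $2^{\delta b}$ strings satisfies $|F(X,j)|\ge s2^\ell$ for some $j\in[D]$.*

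**Fact 3** (Expanders). *There is an absolute constant $c_0$ such that, for every fixed $\alpha\in(0,1/4]$ and all large $P$, one can construct in polynomial time a regular multigraph on $P$ vertices, of degree at most $\alpha^{-c_0}$, in which any two sets of at least $\alpha P/2$ vertices are joined by an edge.*

For Fact 3, power an explicit constant-degree expander [Alon 2021] until its nontrivial normalized eigenvalues are below $\alpha/2$ in absolute value, and apply the expander mixing lemma.

## 3. PROPOSED REDUCTION: GEOMETRIC AVERAGE MASS

Section 3.1 turns the cut gap into a gap for set systems, and Section 3.2 amplifies that gap. Section 3.3 turns points into modes and sets into tuples.

### 3.1. Construction

We first normalize the graph. An *arc system* is a multiset $E$ of ordered pairs on a vertex set $\Omega$, with loops allowed, in which $(u,v)$ and $(v,u)$ occur equally often. Both ends of a uniformly random arc then have the same distribution $\pi$, which we require to have full support. Let $\partial(U)$ be the probability that exactly one end lies in $U$.

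**Lemma 1.** *Given Fact 1, there is an absolute constant $\tau\in(0,1/2)$ with the following property. For each integer $\kappa\ge1$, there are a rational constant $0<\gamma\le\tau/(8\kappa)$ and a polynomial-time reduction from 3SAT to arc systems with $|E|\ge2$ such that:*

- *YES: some $U$ has $\tau\le\pi(U)\le1-\tau$ and $\partial(U)\le\gamma$.*
- *NO: every $U$ has $\kappa\gamma\,\pi(U)(1-\pi(U))\le\partial(U)+\gamma$.*

*Proof.* See Appendix A.1. ■

Throughout Sections 3 and 4, put
$$\lambda=\kappa\gamma/4\le1,\qquad q=1+\lambda,\qquad\theta=1+\lambda\gamma/4.$$
For $e=((u_i,v_i))_{i\le t}\in E^t$ and $z\in\Omega^t$, let
$$d(e,z)=|\{i: z_i\notin\{u_i,v_i\}\}|.$$
This is the Hamming distance from $z$ to the cube $\prod_i\{u_i,v_i\}$. For $x\in E^t$, let $z(x)\in\Omega^t$ list the tails of its arcs. If $x$ is uniform, then $z(x)$ has distribution $\pi^t$.

In the YES case, fix the set $U$ of Lemma 1 and put $a=\pi(U)$. A random arc has both ends in $U$ with probability $a'=a-\partial(U)/2\in[a-\gamma/2,a]$. Let $I(e)$ count the arcs of $e$ with both ends in $U$, and let $J(z)$ count the coordinates of $z$ in $U$. Then
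$$J(z)\ge I(e)-d(e,z).\tag{1}$$

In the NO case, we use an infimum-convolution inequality. Its form and its induction follow Maurey [1991] and Talagrand [1995]. The cut gap supplies the base case.

**Lemma 2.** *In the NO case, let $f:\Omega^t\to(0,\infty)$ and define $Qf(e)=\min_z q^{d(e,z)}f(z)$. Then*
$$\mathbb E_{e\in E^t}[Qf(e)]\cdot\mathbb E_{z\sim\pi^t}[1/f(z)]\le\theta^t.$$

*Proof.* Let $t=1$, and scale $f$ so that $\min f=1$. Then $Qf(u,v)=\min\{f(u),f(v),q\}$. Replacing $f$ by $\min\{f,q\}$ preserves $Qf$ and does not decrease $\mathbb E[1/f]$. We may therefore assume that $f=1+\lambda h$ with $0\le h\le1$.

Let $g=\mathbb E_{(u,v)\in E}|h(u)-h(v)|$. Then $\mathbb E[Qf]=\mathbb E[f]-\lambda g/2$. For independent $z,z'\sim\pi$, applying the NO condition to the level sets $U_s=\{h>s\}$ gives
$$\tfrac12\mathbb E|h(z)-h(z')|=\int_0^1\pi(U_s)(1-\pi(U_s))\,ds\le\frac{\int_0^1\partial(U_s)\,ds+\gamma}{\kappa\gamma}=\frac{g+\gamma}{4\lambda}.$$
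Consequently,
$$\mathbb E[f]\,\mathbb E[1/f]=1+\frac12\mathbb E\frac{(f(z)-f(z'))^2}{f(z)f(z')}\le1+\frac{\lambda^2}2\mathbb E|h(z)-h(z')|\le1+\frac{\lambda(g+\gamma)}4.$$
Since $\mathbb E[1/f]\ge1/2$, we obtain $\mathbb E[Qf]\,\mathbb E[1/f]\le1+\lambda(g+\gamma)/4-\lambda g/4=\theta$.

Now let $t>1$. For $w\in\Omega$, put $f_w=f(\cdot,w)$ and $\bar f(w)=1/\mathbb E[1/f_w]$. Write $e=(e',e_t)$, so that $Qf(e)=\min_wq^{d(e_t,w)}Qf_w(e')$. By induction,
$$\mathbb E_{e'}[Qf(e',e_t)]\le\min_wq^{d(e_t,w)}\,\mathbb E_{e'}[Qf_w(e')]\le\theta^{t-1}Q\bar f(e_t).$$
Average over $e_t$, apply the base case to $\bar f$, and use $\mathbb E[1/\bar f]=\mathbb E[1/f]$. ■

**Lemma 3.** *Given Fact 1, fix $\delta\in(0,1)$ and an integer $A\geq2$. There are a constant $\alpha\in(0,1/4]$ and a polynomial-time reduction from 3SAT that outputs a list of $P$ subsets $\Gamma_e$ of a set of $P$ points such that:*

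- *YES: some set $T$ of at most $\delta P$ points contains at least $\alpha P$ of the subsets.*
- *NO: every set $Z$ of at least $\delta P$ points is disjoint from at most $\alpha^AP$ of the subsets.*

*Moreover, $P$ can be made larger than any given constant.*

*Proof.* Apply Lemma 1 with $\kappa=\lceil600A/\tau\rceil$. Let $t$ be a sufficiently large constant, and put $\alpha=\exp(-37\gamma^2t/\tau)$. Index both points and subsets by $E^t$, so that $P=|E|^t$, and define
$$\Gamma_e=\{x\in E^t:d(e,z(x))\le\gamma t\}.$$

*YES case.* Let $T=\{x:J(z(x))\ge(a+\gamma)t\}$. Chebyshev's inequality gives $|T|/P\le1/(4\gamma^2t)\le\delta$. Put $j=\lceil(a+2\gamma)t\rceil\le t$. By (1), $\Gamma_e\subseteq T$ whenever $I(e)=j$.

For large $t$ we have $0\le j/t-a'\le3\gamma$. Also $a'(1-a')\ge\tau/4$. The binomial lower bound from the method of types [Cover and Thomas 2006], together with $\mathrm{KL}(y\|a')\le(y-a')^2/(a'(1-a'))$, yields
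$$\Pr[I(e)=j]\ge\frac{\exp(-t\,\mathrm{KL}(j/t\,\|\,a'))}{t+1}\ge\frac{\exp(-36\gamma^2t/\tau)}{t+1}\ge\alpha.$$

*NO case.* Let $f=1$ on $\{z(x):x\in Z\}$ and $f=q^t$ elsewhere. Then $\mathbb E[1/f]\ge\delta$. If $\Gamma_e\cap Z=\emptyset$, then $Qf(e)\ge q^{\gamma t}$. By Lemma 2, Markov's inequality and $\ln q\ge\lambda/2$,
$$\Pr[\Gamma_e\cap Z=\emptyset]\le\frac{\theta^tq^{-\gamma t}}\delta\le\frac{\exp(-\lambda\gamma t/4)}\delta=\frac{\exp(-\kappa\gamma^2t/16)}\delta.$$
For large $t$ this is at most $\alpha^A$, because $\kappa/16>37A/\tau$. ■

### 3.2. Efficient Amplification

We amplify the gap by taking unions of the sets $\Gamma_e$. A disperser selects the unions, which keeps their number polynomial. Shifts along expander walks ensure that many selected unions lie inside $T$.

**Lemma 4.** *Given Fact 1, fix $\delta\in(0,1)$. From a formula of length $n$ and any integer $b\ge b_0$, where $b_0=O(\log n)$, one can construct in time $2^{O(b)}$ a list $G_1,\dots,G_m\subseteq[P]$, with $m\ge2^b$, $P=n^{O(1)}$ and $1/\delta\le P\le m^\delta$, such that:*

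- *YES: some set $T$ of at most $\delta P$ points contains at least $m^{1-\delta}$ of the sets.*
- *NO: every set $Z$ of at least $\delta P$ points is disjoint from at most $m^{2\delta}$ of the sets.*

*Proof.* Take $c$ and $c_0$ from Facts 2 and 3. Apply Lemma 3 with $A\ge1+2cc_0/\delta$, and identify the indices $e$ with $\mathbb Z_P$. Choose a rational $s$ with $2\alpha^A<s\le\alpha^{A-1}$, and let $F$ be the disperser. Choose $b_0$ so that $2^\ell\ge P$ and $2^{\delta b/2}\ge\max\{P,n\}$ for all $b\ge b_0$.

Place the expander of Fact 3 on $\mathbb Z_P$. The number $H$ of its walks $w=(w_1,\dots,w_D)$ satisfies
$$P\le H\le P\alpha^{-c_0D}\le P\,2^{cc_0b/(A-1)}\le2^{\delta b}.$$
For each $y\in\{0,1\}^b$ and each walk $w$, output
$$G_{y,w}=\bigcup_{j=1}^D\Gamma_{(F(y,j)+w_j)\bmod P}.$$
There are $m=2^bH$ sets, and $P\le H\le m^\delta$.

*YES case.* Fix $y$, and let $Y_j=\{v\in\mathbb Z_P:\Gamma_{F(y,j)+v}\subseteq T\}$. Each $Y_j$ has at least $\alpha P$ elements. Let $Y_j'$ be the set of endpoints of walks with $w_1\in Y_1,\dots,w_j\in Y_j$.

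If $|Y_j'|\ge\alpha P/2$, then fewer than $\alpha P/2$ vertices have no neighbor in $Y_j'$, so $|Y_{j+1}'|\ge\alpha P/2$. Hence $Y_D'\ne\emptyset$. Every $y$ therefore has a walk $w$ with $G_{y,w}\subseteq T$. This gives $2^b=m/H\ge m^{1-\delta}$ sets inside $T$.

*NO case.* Fix $w$, and let $X=\{y:G_{y,w}\cap Z=\emptyset\}$. For each $j$, the set $F(X,j)$ meets at most $\alpha^AP$ residue classes modulo $P$. Thus $|F(X,j)|\le2\alpha^A2^\ell<s2^\ell$, and Fact 2 gives $|X|<2^{\delta b}$. Summing over $w$, at most $H2^{\delta b}\le m^{2\delta}$ sets avoid $Z$. ■

### 3.3. Hardness Analysis

**Theorem 1** (Inapproximability of $\rho_{geo}$). *Given Fact 1, fix $\varepsilon\in(0,1/2)$. For binary relations with $|\mathcal R|=L=m$ and $N\le m^\varepsilon$, it is NP-hard to distinguish*
$$\mathrm{OPT}_0\ge m^{1-\varepsilon}\qquad\text{from}\qquad\mathrm{OPT}_0\le m^\varepsilon.$$
*Hence, unless P = NP, no polynomial-time algorithm has ratio $(N|\mathcal R|)^{1-\varepsilon}$, or ratio $N^k$ for any constant $k$.*

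*Proof.* Apply Lemma 4 with $\delta=\varepsilon/3$ and $b=O(\log n)$ large enough that $m^\delta\ge2$. Let $N=P+1\le m^\varepsilon$. For each $i\in[m]$, create a tuple of mass 1 whose value in mode $x$ is
$$\begin{cases}i&\text{if }x\in G_i\text{ or }x=N,\\0&\text{otherwise.}\end{cases}$$
The last mode makes the tuples distinct and gives $L=m$.

*YES case.* Let $S=\{i:G_i\subseteq T\}$, and let $\mathcal B$ be the smallest subtensor containing these tuples. Its sides have length at most $|S|$ in the modes of $T\cup\{N\}$ and length 1 elsewhere. Since $|T|+1\le2\delta N$,
$$\rho_0(\mathcal B)\ge|S|^{1-2\delta}\ge m^{1-3\delta}=m^{1-\varepsilon}.$$

*NO case.* Let $\mathcal B$ be any subtensor, and let $S$ index its tuples. If $|S|\le2m^{2\delta}$, then $\rho_0(\mathcal B)\le|S|\le m^\varepsilon$.

Otherwise, let $Z\subseteq[P]$ consist of the points that lie in fewer than $|S|/(2P)$ of the sets $G_i$ with $i\in S$. At most $|S|/2$ of these sets meet $Z$, so more than $m^{2\delta}$ avoid it. Lemma 4 gives $|Z|<\delta P$.

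In every mode outside $Z$, the tuples of $S$ take at least $|S|/(2P)$ distinct values. All other sides have length at least 1. Therefore $V_{\mathcal B}^{1/N}\ge(|S|/(2P))^{1-\delta}$, and
$$\rho_0(\mathcal B)\le2P|S|^\delta\le2m^{2\delta}\le m^\varepsilon.$$

For the last sentence of the theorem, use the gap with a smaller parameter $\varepsilon'$. When $\varepsilon'$ is small enough, $m^{1-2\varepsilon'}$ exceeds both $(Nm)^{1-\varepsilon}$ and $N^k$. ■

**Theorem 2** (Polylogarithmic Order). *Given Fact 1, suppose that for some $\beta>0$, 3SAT has no deterministic algorithm running in time $2^{O(n^\beta)}$. For every $\varepsilon>0$ there is a constant $K$ such that no polynomial-time algorithm for $\rho_{geo}$ has ratio $|\mathcal R|^{1-\varepsilon}$ on binary relations with $N\le(\log_2|\mathcal R|)^K$. Moreover, for some $c>0$, none has ratio $2^{N^c}$ on all relations.*

*Proof.* Repeat the preceding proof with parameter $\varepsilon/3$ and $b=\lceil n^\beta\rceil$. The relation is built in time $2^{O(n^\beta)}$. It has $N=n^{O(1)}$ and $\log_2m\ge n^\beta$, so $N\le(\log_2m)^K$ for some constant $K$. A polynomial-time algorithm with ratio $m^{1-\varepsilon}$ would decide the formula in time $2^{O(n^\beta)}$.

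For the last claim, take $\varepsilon=1/2$ and $c=1/(2K)$. Then $2^{N^c}\le2^{\sqrt{\log_2m}}\le m^{1/2}$ for large $m$. ■

## 4. PROPOSED REDUCTION: OTHER POWER MEANS

When $p$ is close to 1, even a few long sides are expensive. We therefore let the side lengths vary gradually with the distance $d(e,z)$.

### 4.1. Construction

Fix $p\in[-1,1)$ and let $p'=\max\{p,1/2\}$. Apply Lemma 1 with an integer $\kappa\ge256/((1-p')\tau)$, and let $t$ be a constant. The modes are the elements $x\in E^t$, so $N=|E|^t$.

For each $e\in E^t$ and $j\in[\lceil q^t\rceil]$, create an item $(e,j)$ of mass 1 whose value in mode $x$ is
$$\big\lceil j\,q^{-d(e,z(x))}\big\rceil.$$
Merge identical items into one tuple by adding their masses. This preserves the mass of every subtensor. The relation has polynomial size, and $L\le\lceil q^t\rceil$.

### 4.2. Hardness Analysis

**Theorem 3** (Inapproximability below the Arithmetic Mean). *Given Fact 1, fix $p\in[-1,1)$ and $r>1$. With $N$ part of the input, approximating $\mathrm{OPT}_p$ within ratio $r$ is NP-hard. This holds even when $L$ is bounded by a constant depending on $p$ and $r$.*

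*Proof. NO case.* Fix a subtensor $\mathcal B$, and let $f(z)=\min\{|\mathcal B_x|:z(x)=z\}$. For a fixed $e$, each value of mode $x$ is taken by at most $2q^{d(e,z(x))}$ items $(e,j)$. Hence $\mathcal B$ contains at most $2Qf(e)$ of these items. By Lemma 2,
$$M_{\mathcal B}\le\frac{2N\theta^t}{\mathbb E[1/f]}\le2N\theta^t\Big(\frac1N\sum_x|\mathcal B_x|^{-1}\Big)^{-1}.$$
Thus $\mathrm{OPT}_p\le\mathrm{OPT}_{-1}\le2N\theta^t$.

*YES case.* Let $\mathcal B_x$ consist of the values of mode $x$ that are at most $\lceil q^{J(z(x))}\rceil$. It contains the value 1 and has at most $2q^{J(z(x))}$ elements. By (1), $\mathcal B$ contains every item $(e,j)$ with $j\le q^{I(e)}$. Therefore
$$M_{\mathcal B}\ge\frac N2(1+a'\lambda)^t,\qquad\Big(\frac1N\sum_x|\mathcal B_x|^{p'}\Big)^{1/p'}\le2\phi(\lambda)^t,$$
where $\phi(u)=(1-a+a(1+u)^{p'})^{1/p'}$.

We have $\phi(0)=1$ and $\phi'(0)=a$. For $0\le u\le1$,
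$$\phi''(u)=-(1-p')a(1-a)(1+u)^{p'-2}\big(1-a+a(1+u)^{p'}\big)^{1/p'-2}\le-\frac{(1-p')\tau}{16}.$$
Here we used $a(1-a)\ge\tau/2$ and bounded the last two factors below by $1/4$ and $1/2$. The choice of $\kappa$ now gives $\phi(\lambda)\le1+a\lambda-2\lambda\gamma$. Since $\phi(\lambda)\le2$ and $a\le a'+\gamma/2$,
$$\theta\phi(\lambda)\le1+a'\lambda-\lambda\gamma\le2.$$
It follows that
$$\mathrm{OPT}_p\ge\rho_{p'}(\mathcal B)\ge\frac N4\,\theta^t(1+\lambda\gamma/2)^t.$$

The two cases differ by a factor of at least $(1+\lambda\gamma/2)^t/8$, which exceeds $2r$ for a large constant $t$. ■

## 5. TIGHTNESS

We answer four questions about the scope of these bounds:

- **Q1.** Can the exponent in Theorem 1 be raised?
- **Q2.** Can the order in Theorem 2 be lowered?
- **Q3.** Is any other power mean as hard as the geometric mean?
- **Q4.** Is exact optimization efficient when the order is small?

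### 5.1. Q1. The Exponent

It cannot. The heaviest tuple alone has density at least $M_{\mathcal R}/|\mathcal R|$, while $\mathrm{OPT}_0\le M_{\mathcal R}$. Similarly, returning the whole tensor has ratio $L$.

### 5.2. Q2. The Order

The running-time bound for M-ZOOM assumes $N=O(\log L)$. Theorem 2 cannot extend to that range. The reason is the covering argument of Chen et al. [2026], run on a coarse grid.

**Proposition 1.** *For each integer $g\ge2$, ratio $g$ for $\rho_{geo}$ is achievable in time $(1+\log_gL)^N$ times a polynomial in the input size.*

*Proof.* Let $\mathcal B^*$ be optimal. Try all vectors $(b_1,\dots,b_N)$ of powers of $g$ in $[L]$. For each, maximize $M_{\mathcal B}/(\frac1N\sum_n|\mathcal B_n|/b_n)$ by parametric maximum flow [Gallo et al. 1989].

One vector satisfies $b_n\le|\mathcal B_n^*|<gb_n$ for all $n$. Its maximum is at least $M_{\mathcal B^*}/g$. By the AM–GM inequality, its maximizer satisfies
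$$\rho_0(\mathcal B)\ge\frac{M_{\mathcal B^*}}{g(\prod_nb_n)^{1/N}}\ge\frac{\mathrm{OPT}_0}g.\qquad■$$

For fixed $\varepsilon>0$, taking $g=\lceil L^\varepsilon\rceil$ gives polynomial time when $N=O(\log L)$. Taking $g=\lceil2^{\varepsilon N}\rceil$ gives polynomial time for every $N$, because $(1+\log_2L/(\varepsilon N))^N\le L^{2/\varepsilon}$. Under the assumptions of Theorem 2, the best ratio in terms of $N$ alone thus lies between $2^{N^c}$ and $\lceil2^{\varepsilon N}\rceil$.

### 5.3. Q3. The Mean

Every other power mean admits a ratio polynomial in $N$.

**Proposition 2.** *Polynomial time suffices to approximate $\mathrm{OPT}_p$ within $N^{1+|1/p-1|}$ for $p>0$, and within $N^{1/|p|}$ for $p<0$.*

*Proof.* For $p>0$, the quotient $\rho_p/\rho_1$ ranges over an interval whose endpoints differ by a factor of at most $N^{|1/p-1|}$. So it suffices to run M-ZOOM with $\rho_{ari}$, which has ratio $N$ [Shin et al. 2018, Theorem 3].

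For $p<0$, the $p$-mean lies between the shortest side length and $N^{1/|p|}$ times that length. Consider the heaviest slice, which fixes one value in one mode and leaves the other modes unrestricted. For an optimal $\mathcal B^*$, this slice has mass at least $M_{\mathcal B^*}/\min_n|\mathcal B_n^*|\ge\mathrm{OPT}_p$. The $p$-mean of its sides is at most $N^{1/|p|}$. ■

### 5.4. Q4. Exact Optimization

Trying all $L^N$ vectors of side lengths in the proof of Proposition 1 gives an exact algorithm. The next theorem shows that $N$ cannot be removed from the exponent unless FPT = W[1]. It does not use Fact 1.

**Theorem 4** (Parameterized Hardness). *Maximizing $\rho_{geo}$ is NP-hard, and is W[1]-hard with parameter $N$. Unless FPT = W[1], there is no computable $f$ for which ratio $1+\varepsilon$ is achievable in time $f(N)$ times a polynomial in the input size and $1/\varepsilon$.*

*Proof.* See Appendix A.2. ■

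## 6. RELATED WORK

**Geometric-Mean Density.** Charikar [2000] solved the matrix case exactly, and Shin et al. [2018] applied the measure to tensors. The same objective appears in densest multipartite subgraph search, where the tuples are the paths of a layered graph. For fixed order, Chen et al. [2023] and Xie et al. [2026] give exact algorithms, and Chen et al. [2026] give an approximation scheme. Our lower bounds concern general relations and do not cover that path-structured case. The $p$-mean densest subgraph problem [Chekuri and Torres 2023] is different: it averages degrees rather than side lengths.

**Hardness of Dense Subgraphs.** Earlier lower bounds impose a size or biclique constraint [Khot 2006; Manurangsi 2017; Laekhanukit et al. 2026], whereas Problem 1 has none. The closest predecessors of Lemma 3 are Khot's quasi-random PCP and Manurangsi's hypergraph bisection gap. These rely on a subexponential-time assumption and on the Small Set Expansion Hypothesis, respectively. From the cut gap of OpenAI [2026], Rashkovits [2026] derives hardness within some constant for Densest $k$-Subgraph. Bonnet [2026] takes Cartesian powers of the same instances to prove hardness for treewidth.

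**Concentration and Amplification.** The method behind Lemma 2 is due to Maurey [1991] and Talagrand [1995]. Bobkov and Houdré [1997] showed that cut expansion yields dimension-free isoperimetry in product spaces. Lemma 4 combines the disperser amplification of Zuckerman [2007] with expander walks, which Alon et al. [1995] used for graph products.

## 7. CONCLUSION

We studied how far the guarantee of M-ZOOM can extend beyond the arithmetic mean when the order is part of the input. The first three conclusions use Fact 1.

- **Near-tight:** For $\rho_{geo}$, no polynomial-time algorithm improves on the trivial ratio $|\mathcal R|$ by a polynomial factor, unless P = NP (Theorem 1).
- **Persistent:** This remains true at polylogarithmic order if 3SAT needs time $2^{n^{\Omega(1)}}$ (Theorem 2).
- **General:** Unless P = NP, the arithmetic mean is the only power mean with $p\in[-1,1]$ that admits a constant ratio. The geometric mean is the only power mean that admits no ratio polynomial in $N$ (Theorems 1 and 3, Proposition 2).
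- **Parameterized:** Exact maximization of $\rho_{geo}$ is W[1]-hard in $N$ (Theorem 4).

It remains open whether ratio $2^{N^{1-c}}$ is achievable in polynomial time for some $c>0$.

## APPENDIX

## A. PROOFS

### A.1. Proof of Lemma 1

Apply Fact 1 with $C=3\kappa$, and let $\nu$ be the number of vertices. Put $\tau=\tau_0/2$. Choose an integer $H\ge\max\{2C(W+1),24\kappa/\tau\}$, and let $\gamma=3/H$.

Replace an edge $uv$ of weight $c_{uv}$ by $\lceil\nu^2c_{uv}\rceil$ arcs in each direction. Add $\lceil H\nu^2\mu(v)\rceil$ loops at each vertex $v$, and discard vertices without arcs. Then
$$H\nu^2\le|E|\le H\nu^2+2(W+1)\nu^2\le(1+1/C)H\nu^2.$$
Thus $\pi\ge\mu/(1+1/C)$ pointwise. It follows that $\pi\ge\mu/2$, and that $|\pi(U)-\mu(U)|\le1/C$ for every $U$.

At most $\nu^2/4$ vertex pairs cross a cut, so
$$\frac{\operatorname{cut}(U)}H\le\partial(U)\le\frac{2\operatorname{cut}(U)+1/2}H.$$
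In the YES case, the given set therefore has $\pi(U)\in[\tau,1-\tau]$ and $\partial(U)\le\gamma$.

In the NO case, since $x(1-x)$ is 1-Lipschitz on $[0,1]$,
$$\pi(U)(1-\pi(U))\le\frac{\operatorname{cut}(U)+2}C\le\frac{H\partial(U)+2}C.$$
Multiplying by $\kappa\gamma=C/H$ completes the proof. ■

### A.2. Proof of Theorem 4

We reduce from Multicolored Clique, which is NP-hard and W[1]-hard in the number $k\ge2$ of colors [Fellows et al. 2009]. The idea is to make the mass follow the geometric mean to second order, so that a small perturbation decides whether the density exceeds 1.

**Construction.** Identify each color class with $[n]$. For colors $i<i'$, let $A_{ii'}(s,s')$ be the adjacency indicator, taken to be 0 if $s=0$ or $s'=0$. Define
$$\Delta_{ii'}(s,s')=A_{ii'}(s,s')-A_{ii'}(s-1,s')-A_{ii'}(s,s'-1)+A_{ii'}(s-1,s'-1)\in[-2,2].$$
For a sufficiently large absolute integer constant $c_1$, put
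$$N=2k,\qquad Y=c_1k^4n^5,\qquad\omega=\frac1{N^2Y},\qquad\eta=\frac\omega{k^2n^2}.$$
Every mode has *base values* $1,\dots,Y$. The first $k$ modes also have *step values* $\hat1,\dots,\hat n$. For each $j\in[Y]$, *layer* $j$ consists of:

1. the tuple $(j,\dots,j)$, with weight $Y-\eta\big(\binom k2-\frac12\big)$;
2. for $i\le k$ and $s\in[n]$, that tuple with entry $i$ replaced by $\hat s$, with weight $\frac1N-(N-1)(s-\frac12)\omega$;
3. for $i<i'\le k$ and $s,s'\in[n]$, that tuple with entries $i,i'$ replaced by $\hat s,\hat s'$, with weight $\omega+\eta\Delta_{ii'}(s,s')$.

The mass of a tuple is its weight divided by $Y$. All masses are positive, and the relation has size polynomial in $k$ and $n$. In one layer, the tuples of types 2 and 3 have total mass at most $\xi=n/Y$.

**Subtensors containing all base values.** Suppose that mode $i\le k$ also contains a set $X_i$ of $x_i$ step values. The geometric mean of the sides is $G(x)=Y\prod_{i\le k}(1+x_i/Y)^{1/N}$. Expanding the logarithm and then the exponential gives $G(x)=\Phi(x)+O(n^3/Y^2)$ with an absolute implied constant, where
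$$\Phi(x)=Y+\sum_i\Big(\frac{x_i}N-\frac{(N-1)\omega x_i^2}2\Big)+\omega\sum_{i<i'}x_ix_{i'}.$$
Since $\eta=1/(4k^4n^2Y)$, a large $c_1$ ensures $|G(x)-\Phi(x)|\le\eta/4$.

Let $M(X)$ be the mass of this subtensor. If every $X_i$ is an initial segment, the sums telescope to
$$M(X)=\Phi(x)+\eta\Big(\sum_{i<i'}A_{ii'}(x_i,x_{i'})-\binom k2+\frac12\Big).$$
Otherwise, the type 2 tuples contribute at least $(N-1)\omega$ less than they would for initial segments of the same sizes. The terms $\eta\Delta_{ii'}$ contribute at most $\eta k^2n^2=\omega$ in total. In that case $M(X)\le\Phi(x)-\eta/2$.

A clique thus gives $M(X)\ge G(x)+\eta/4$. Since $G(x)\le2Y$, we get $\mathrm{OPT}_0\ge1+\eta/(8Y)$. If there is no clique, then $M(X)\le G(x)$ for every $X$.

**Arbitrary subtensors.** Assume that there is no clique, and let $\mathcal B$ have step sets $X_i$. Let $y$ count the base values present in all modes. Let $y'$ count the other base values present in all of the last $k$ modes. Only these $y+y'$ layers contribute mass, so
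$$M_{\mathcal B}\le\frac yYG(x)+y'\xi.$$

If $y=0$, then $V_{\mathcal B}^{1/N}\ge\sqrt{y'}\ge y'\xi$, because $y'\le Y$ and $Y\xi^2\le1$.

If $y\ge1$, put $u=y'/y\le Y$. Using $y+x_i\ge(y/Y)(Y+x_i)$ and $G(x)\ge Y$, we obtain
$$V_{\mathcal B}^{1/N}\ge\sqrt{y+y'}\prod_{i\le k}(y+x_i)^{1/N}\ge\frac yYG(x)\sqrt{1+u},\qquad M_{\mathcal B}\le\frac yYG(x)(1+\xi u).$$
Since $2\xi+\xi^2Y\le1$, we have $(1+\xi u)^2\le1+u$. In both cases $\rho_0(\mathcal B)\le1$.

The optimum is therefore at least $1+\eta/(8Y)$ if there is a clique, and at most 1 otherwise. The gap is inverse polynomial in $k$ and $n$, and $N=2k$, which proves all the claims. ■

## REFERENCES

N. Alon. 2021. Explicit expanders of every degree and size. *Combinatorica* 41.

N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. 1995. Derandomized graph products. *Computational Complexity* 5, 60–75.

S. Bobkov and C. Houdré. 1997. Isoperimetric constants for product probability measures. *Annals of Probability* 25, 184–205.

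É. Bonnet. 2026. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558.

M. Charikar. 2000. Greedy approximation algorithms for finding dense components in a graph. In *APPROX*, 84–95.

C. Chekuri and M. Torres. 2023. On the generalized mean densest subgraph problem: Complexity and algorithms. arXiv:2306.02172.

L. Chen, C. Liu, R. Zhou, K. Liao, J. Xu, and J. Li. 2023. Densest multipartite subgraph search in heterogeneous information networks. *PVLDB* 17.

L. Chen, C. Liu, R. Zhou, J. Xu, and J. Li. 2026. From enumeration to covering: Near-optimal densest P-partite subgraph search over large heterogeneous information networks. arXiv:2608.06906.

T. Cover and J. Thomas. 2006. *Elements of Information Theory* (2nd ed.). Wiley.

M. Fellows, D. Hermelin, F. Rosamond, and S. Vialette. 2009. On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science* 410, 53–61.

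G. Gallo, M. Grigoriadis, and R. Tarjan. 1989. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing* 18, 30–55.

S. Khot. 2006. Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique. *SIAM Journal on Computing* 36, 1025–1071.

B. Laekhanukit, P. Manurangsi, and O. Trabelsi. 2026. A note on approximability of densest at-least-k-subgraph. arXiv:2605.25464.

P. Manurangsi. 2017. Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.

B. Maurey. 1991. Some deviation inequalities. *Geometric and Functional Analysis* 1, 188–197.

OpenAI. 2026. Constant-factor hardness of uniform sparsest cut. Preprint, September 24, github.com/openai/math.

P. Raghavendra, D. Steurer, and M. Tulsiani. 2012. Reductions between expansion problems. In *CCC*. Theorem numbering follows the full version.

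S. Rashkovits. 2026. Constant-factor hardness for Densest k-Subgraph from a weighted cut gap. arXiv:2612.14509.

K. Shin, B. Hooi, and C. Faloutsos. 2018. Fast, accurate and flexible algorithms for dense subtensor mining. *ACM Transactions on Knowledge Discovery from Data* 12.

M. Talagrand. 1995. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81, 73–205.

J. Xie, J. Yang, K. Zhao, and J. X. Yu. 2026. Scalable exact densest P-partite subgraph search in heterogeneous information networks. arXiv:2608.03061.

D. Zuckerman. 2007. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3, 103–128.
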